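\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\MD}{\Pi_{\mathrm{MD}}}
\newcommand{\MR}{\Pi_{\mathrm{MR}}}
\newcommand{\HR}{\Pi_{\mathrm{HR}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bet}{\mathsf{bet}}

\title{Statistical Hardness of Static Distributionally Robust\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples are needed to solve a static distributionally robust Markov decision process whose ambiguity set consists of two unknown kernels. Suppose there are $T$ stages, each with $S$ states and $A$ actions. If the kernels differ at one state, learning an $\epsilon$-optimal Markovian policy takes $\widetilde\Theta(SAT^4/\epsilon^2)$ samples, as in the non-robust problem. If they differ at two states, it takes $\widetilde\Theta(S^2AT^4/\epsilon^2)$ samples, even when the difference between the kernels is known and computation is unlimited. History-dependent policies have no such jump. They take $\widetilde\Theta((T+d)SAT^3/\epsilon^2)$ samples when the kernels differ at $d$ given states.
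\end{abstract}

\section{Introduction}\label{sec_intro}

Let $\cS_1=\{s_1\},\cS_2,\ldots,\cS_T$ and $\cA_1,\ldots,\cA_T$ be the state and action spaces of a $T$-stage decision process, with $|\cS_t|\le S$ and $|\cA_t|\le A$, and let $c_t:\cS_t\times\cA_t\to[0,1]$ be its costs. States of different stages are regarded as distinct. A kernel $P$ assigns to each $(s,a)\in\cS_t\times\cA_t$, $t<T$, a distribution on $\cS_{t+1}$, which we call a \emph{row} of stage $t$. The value of a policy $\pi$ under $P$ is
\begin{align*}
V^\pi_P=\EE^{\pi,P}\Big[\sum_{t=1}^T c_t(S_t,A_t)\,\Big|\,S_1=s_1\Big].
\end{align*}
Given two kernels and a policy class $\Pi$, the static distributionally robust Markov decision process (DRMDP) is the problem
\begin{align}\label{eq_static}
\min_{\pi\in\Pi}V_r^\pi,\qquad V^\pi_r=\max\big\{V^\pi_{P_{(1)}},V^\pi_{P_{(2)}}\big\}.
\end{align}
When the kernels differ at a single state, the ambiguity set is $\mathrm{s}$-rectangular and dynamic programming applies \cite{wiesemann}. In general, Li \cite{li} showed that \eqref{eq_static} is NP-hard over Markovian policies, randomized or not, and that it can have sub-optimal strict local minimizers. Kitamura et al.\ \cite{kitamura} proved hardness of approximation for finite ambiguity sets.

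These results take the kernels as input. We ask whether \eqref{eq_static} is also harder to \emph{learn} than an ordinary MDP, when the kernels are two simulators and computation is free. The learner is given the state and action spaces, the costs, and a set $\cD$ of at most $d$ states outside which the kernels agree. It makes adaptive queries, each of which returns an independent sample from a chosen row of a chosen kernel. Let $N(\Pi,d)$ be the least query budget with which some learner, on every such instance, returns with probability at least $3/4$ a policy in $\Pi$ that is $\epsilon$-optimal for \eqref{eq_static}. This quantity is non-decreasing in $d$, and $d=ST$ allows arbitrary pairs of kernels. Evaluating a fixed policy is easy in this model, since rollouts estimate $V^\pi_r$ with $O(T^3/\epsilon^2)$ queries.

For one kernel, $\widetilde O(SAT^4/\epsilon^2)$ queries suffice \cite{azar,lwcc}. This is linear in $S$, although each stage has about $S^2A$ transition probabilities. For rectangular total variation and $\chi^2$ balls, early upper bounds were quadratic in $S$ \cite{yang}, but the true dependence turned out to be linear as well \cite{shi}. Quadratic lower bounds are known for reward-free exploration \cite{jin,ridel}, where the learner must be ready for every cost function. In \eqref{eq_static} there is one cost function, and it is known in advance. The closest work we know concerns latent MDPs with context in hindsight \cite{kwon,zhou}, where the maximum in \eqref{eq_static} is replaced by an average. The upper and lower bounds of \cite{zhou} correspond to sample sizes quadratic and linear in $S$, respectively, and this gap is left open there.

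We show that the quadratic dependence is necessary, and that for Markovian policies it appears as soon as rectangularity can fail. Up to logarithmic factors, and in the parameter ranges of Theorems \ref{thm_markov}--\ref{thm_upper}, the value of $N(\Pi,d)$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & $d\le 1$ & $2\le d\le ST$\\ \hline
Markovian policies & $SAT^4/\epsilon^2$ & $S^2AT^4/\epsilon^2$\\
History-dependent policies & $SAT^4/\epsilon^2$ & $(1+d/T)\,SAT^4/\epsilon^2$
\end{tabular}
\end{center}
The upper right entry is our main result. It is of the order that suffices for estimating the values of all policies at once, and it is exact up to a constant factor if $A\ge S^{\Omega(1)}$ and $\log(AT)\le S$. For $d=2$ the table shows that restricting to Markovian policies, which is usually done to simplify the problem, multiplies the required data by about $S$. The lower right entry also shows that the additional factor in \cite{zhou} cannot be removed (Remark \ref{rem_latent}).

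\medskip
\noindent{\bf Notations.}
We write $\MD\subset\MR\subset\HR$ for the non-randomized Markovian, randomized Markovian, and randomized history-dependent policies. We abbreviate $V^\pi_{P_{(k)}}$ to $V_k^\pi$, and denote total variation distance by $\TV$. The symbols $c,C,S_0$ denote positive absolute constants, which we do not optimize.

\section{Statistical Hardness}\label{sec_hard}

All our hard instances ask the learner to find a few special rows among many ordinary ones, so we first analyze this search problem. Fix an integer $R\ge1$ and a finite set $E$, and let $p=1/(2R)$ and $m=|E|$. An \emph{arm} with parameter $\theta\in[-1,1]^E$ is the distribution that returns
\begin{align*}
\bot\ \text{ with probability }1-p,\qquad (e,b)\in E\times\{\pm1\}\ \text{ with probability }p\,\frac{1+b\theta_e}{2m}.
\end{align*}
Consider a process that pulls one arm in each of $R$ rounds and exits at the first outcome other than $\bot$. Whichever arms it pulls, it exits in round $r$ with probability
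\begin{align}\label{eq_weights}
w_r=p(1-p)^{r-1}\in\Big[\frac1{4R},\frac1{2R}\Big].
\end{align}

For $\kappa>0$ and $\vartheta\in[-1,1]$, let $Q_\vartheta$ be the law of two independent Poisson variables $N_\pm$ with means $\kappa(1\pm\vartheta)/2$. Its density with respect to $Q_0$ is $\Lambda_\vartheta=(1+\vartheta)^{N_+}(1-\vartheta)^{N_-}$, and $\EE_{Q_0}[\Lambda_\vartheta\Lambda_{\vartheta'}]=e^{\kappa\vartheta\vartheta'}$. By the Cauchy--Schwarz inequality, any two distributions $\zeta,\zeta'$ on $[-1,1]$ therefore satisfy
\begin{align}\label{eq_moments}
\TV\Big(\int Q_\vartheta\,d\zeta,\int Q_\vartheta\,d\zeta'\Big)^2\le\frac14\sum_{i\ge1}\frac{\kappa^i}{i!}\Big(\int\vartheta^i\,d(\zeta-\zeta')\Big)^2 .
\end{align}

\begin{lemma}\label{lem_search}
Let $\mu_0,\mu_1$ be distributions on $[-1,1]^E$ such that
\begin{align*}
\tau:=\TV\Big(\int\bigotimes_{e\in E}Q_{\theta_e}\,d\mu_0(\theta),\ \int\bigotimes_{e\in E}Q_{\theta_e}\,d\mu_1(\theta)\Big)\le\frac1{40}.
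\end{align*}
Consider $G$ independent groups of $M\ge2$ arms. In each group one uniformly random arm is special, and the parameters are drawn independently, from $\mu_1$ for the special arm and from $\mu_0$ for the others. Suppose a learner makes at most $N\le GMmR\kappa/400$ adaptive pulls and then guesses the special arm of each group. Then the expected fraction of correct guesses is at most $13/20$.
\end{lemma}

\begin{proof}
Let $\nu=mR\kappa$. If an arm is pulled a Poisson$(2\nu)$ number of times, the counts of the outcomes $(e,b)$ have law $\bigotimes_eQ_{\theta_e}$. The sequence of outcomes can be generated from these counts without knowing $\theta$. Its length is independent of $\theta$, and is at least $\lfloor\nu\rfloor$ with probability at least $1/2$ by Chebyshev's inequality. Hence the laws of the first $\lfloor\nu\rfloor$ outcomes of a special arm and of an ordinary arm are within distance $2\tau$.

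Let $B=M\nu/20$, and let $N_g$ be the number of pulls in group $g$. Fix $g$, and halt the learner just before any pull that would make $N_g>B$. Let $J$ consist of the arms of group $g$ pulled more than $\nu$ times in this run, together with the guess for $g$ if the run was not halted. Then $|J|\le 1+M/20$, and the guess of the original learner can be correct only if $N_g>B$ or $J$ contains the special arm.

The event $j\in J$ is determined by the learner's randomness, the outcomes of the other arms, and the first $\lfloor\nu\rfloor$ outcomes of arm $j$. So if $\PP_0$ denotes the law in which all arms of group $g$ are ordinary, then
\begin{align*}
\PP(j\in J\mid j\text{ is special})\le\PP_0(j\in J)+2\tau .
\end{align*}
Averaging over $j$, the guess for $g$ is correct with probability at most $\PP(N_g>B)+\frac1M+\frac1{20}+2\tau$. The average of $\PP(N_g>B)$ over $g$ is at most $N/(GB)\le1/20$, and the claim follows.
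\end{proof}

The instances also share their final stages. Let $H=\lfloor T/2\rfloor\ge T/3$. There are three absorbing states $z_0,z_{1/2},z_1$. The state $z_\gamma$ costs $\gamma$ in each of the last $H$ stages, and all other costs are zero. A state $\bet_k$ repeats itself until stage $T-H$, from which it moves to $z_0$ under $P_{(k)}$ and to $z_1$ under the other kernel. Only its copy at stage $T-H$ belongs to $\cD$. Whenever fewer than $A$ actions are described at a state, the remaining actions duplicate one of them.

\begin{theorem}[Lower bound for $\MD$ and $\MR$]\label{thm_markov}
Let $S\ge S_0$, $A\ge2$, $L=\lceil\log_AS\rceil$, $T\ge12L$ and $0<\epsilon\le cT$. For $\Pi\in\{\MD,\MR\}$,
\begin{align*}
N(\Pi,2)\ge c\,\frac{S^2AT^4}{L\,\epsilon^2}.
\end{align*}
The bound holds even if the rows of both kernels at the two states of $\cD$ are known to the learner.
\end{theorem}

\begin{proof}
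Each arm will encode a system of parity equations on a sparse graph. The second kernel will force a Markovian policy to commit to one assignment of the variables, and the first will reward it for finding an arm whose equations are satisfiable. Set $\eta=5760\,\epsilon/T\le1$ and $R=\lfloor T/(12L)\rfloor\ge T/(24L)$.

\emph{The graph.} Let $U$ be a set of $\lfloor S/64\rfloor$ vertices, $\Delta=32$, and $g=\lfloor\log_\Delta|U|\rfloor\ge3$. Take an edge-maximal graph $(U,E)$ with degrees at most $\Delta$ and no cycle shorter than $g$. By maximality, any two vertices of degree less than $\Delta$ are within distance $g-2$. So there are at most $\Delta^{g-1}\le|U|/2$ such vertices, and
\begin{align*}
S/16\le 8|U|\le m\le16|U|\le S/4 .
\end{align*}
Orient the edges arbitrarily, and for $y\in\{\pm1\}^E$ define
\begin{align*}
\mathrm{val}(y)=\max_{x\in\{\pm1\}^U}\frac1m\sum_{e=(u,v)\in E}y_ex_ux_v .
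\end{align*}
For uniform $y$, Hoeffding's inequality gives $\PP(\mathrm{val}(y)>1/2)\le2^{|U|}\exp(-m/8)\le(3/4)^{|U|}$.

\emph{The arms.} Every arm has parameter $\theta=\eta y$. Under $\mu_0$, the vector $y$ is uniform conditioned on $\mathrm{val}(y)\le1/2$. Under $\mu_1$, we draw $x\in\{\pm1\}^U$ uniformly and set $y_{(u,v)}=x_ux_v$.

Take $\kappa=\Delta^{-6}/(2\eta^2)$. By \eqref{eq_moments}, $\rho:=\TV(Q_\eta,Q_{-\eta})\le\sqrt{\sinh(\kappa\eta^2)}\le\Delta^{-3}$. We can write $Q_{\pm\eta}=(1-\rho)Q'+\rho Q'_\pm$ for some distributions $Q',Q'_+,Q'_-$. Thus $\bigotimes_eQ_{\eta y_e}$ can be sampled by marking each edge independently with probability $\rho$ and reading $y$ only on the marked edges. On any forest, the signs $x_ux_v$ are independent and uniform. The graph has at most $|U|\Delta^i$ cycles of length $i$, so the marked edges fail to form a forest with probability at most
\begin{align*}
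\sum_{i\ge g}|U|(\Delta\rho)^i\le2|U|\Delta^{-2g}\le2\Delta^2/|U| .
\end{align*}
Accounting for the conditioning in $\mu_0$, we obtain $\tau\le2\Delta^2/|U|+(3/4)^{|U|}\le1/40$ for $S\ge S_0$.

\emph{The instance.} From stage $2$ onward there are $R$ consecutive rounds of $2L+2$ stages each. Number the stages of a round $0,\ldots,2L+1$. The following transitions are common to both kernels.
\begin{itemize}
\item The \emph{main lane} starts each round at the root of a deterministic tree of depth $L$, in which the actions select one of $m$ leaves. This is possible since $A^L\ge m$. Each leaf is the first state of a corridor of $L$ states, at stages $L,\ldots,2L-1$. At the last state of a corridor all $A$ actions are arms. At the other corridor states, one action advances and $A-1$ actions are arms. The $M=m(L(A-1)+1)\ge mLA/2$ arms of a round form one group.
\item After the outcome $\bot$, the process waits for the root of the next round. After the outcome $(e,b)$, it stays in a \emph{test state} $(e,b)$ until stage $2L$. There, with $e=(u,v)$, an action $\sigma\in\{\pm1\}$ leads to the \emph{literal state} $(u,\sigma)$ or $(v,b\sigma)$, with probability $1/2$ each.
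\item The \emph{audit lane} has one state per stage. At stage $2L-1$ of each round it is left with probability $p$, for a \emph{vertex state} $u$ chosen with probability $\deg(u)/(2m)$. There an action $\sigma\in\{\pm1\}$ leads to the literal state $(u,\sigma)$.
\item At a literal state, which has stage $2L+1$, the policy either \emph{accepts} and moves to $\bet_1$, or \emph{rejects} and moves to $z_{1/2}$. A process still in one of the lanes after round $R$ moves to $z_{1/2}$.
\end{itemize}
Define $a^*=\frac{3+\eta}4\sum_rw_r\le\frac12$. From $s_1$, the kernel $P_{(1)}$ enters the main lane. The kernel $P_{(2)}$ moves to $z_0$ with probability $a^*$ and otherwise enters the audit lane.

The rounds are over by stage $2+R(2L+2)\le6RL\le T-H$, and each stage has at most $3m+6\le S$ states. The kernels differ only at $s_1$ and at the last copy of $\bet_1$. All rows other than the arms are fixed and may be revealed to the learner.

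\emph{Near-optimal policies find the special arms.} Let $\pi\in\MR$. Denote by $a_1$ and $a_2$ its probabilities of accepting when started in the main lane and in the audit lane, respectively. Then
\begin{align*}
V^\pi_1=\frac H2(1-a_1),\qquad V^\pi_2=\frac H2(1-a^*)(1+a_2).
\end{align*}
Consider first the following non-randomized policy. In each round it pulls the special arm, whose assignment we call $x$, and accepts exactly the literals $(u,x_u)$. It plays $x_u$ at the test state $((u,v),b)$, where it then accepts with probability $(3+bx_ux_v)/4$, and it plays $-x_u$ at the vertex state $u$. This policy has $a_1=a^*$ and $a_2=0$. Since $V_2^\pi\ge\frac H2(1-a^*)$ for every $\pi$, it is optimal in both $\MD$ and $\MR$. Hence every $\epsilon$-optimal policy satisfies $a^*-a_1\le2\epsilon/H$ and $a_2\le4\epsilon/H$, and so
\begin{align}\label{eq_nearopt}
a^*-(a_1-a_2)\le18\,\epsilon/T .
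\end{align}

Now take any $\pi\in\MR$ and fix a round $r$. Let $q_r$ be the probability that $\pi$, started at the root of this round, pulls the special arm. Let $f(u,\sigma)$ be its probability of accepting at the literal $(u,\sigma)$. Because $\pi$ is Markovian, the same $f$ applies in both lanes. Let $x_u$ maximize $f(u,\cdot)$, and put
\begin{align*}
\phi_u=\min_\sigma f(u,\sigma),\qquad \bar\phi=\sum_{u\in U}\frac{\deg(u)}{2m}\phi_u .
\end{align*}
A process that leaves the audit lane in this round accepts with probability at least $\bar\phi$. On the other hand $f(u,\sigma)\le\mathbf 1\{\sigma=x_u\}+\phi_u$. So from the test state $((u,v),b)$, either action leads to acceptance with probability at most
\begin{align*}
\frac{3+bx_ux_v}4+\frac{\phi_u+\phi_v}2 .
\end{align*}
Averaging with the weights $(1+\eta by_e)/(2m)$, a process that exits through an arm with parameter $\eta y$ accepts with probability at most $\frac14(3+\eta\,\mathrm{val}(y))+\bar\phi$. Ordinary arms have $\mathrm{val}(y)\le1/2$, and the terms $\bar\phi$ cancel between the two lanes. With $\bar q=\frac1R\sum_rq_r$, we obtain from \eqref{eq_weights} that
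\begin{align*}
a_1-a_2\le\sum_{r=1}^Rw_r\Big(\frac{3+\eta}4-\frac\eta8(1-q_r)\Big)\le a^*-\frac{\eta}{32}(1-\bar q).
\end{align*}
By \eqref{eq_nearopt} and the choice of $\eta$, every $\epsilon$-optimal policy has $\bar q\ge9/10$.

Finally, turn a successful learner into a guesser by running its output policy from the root of each round and naming the arm it pulls. This needs no queries. The expected fraction of correct guesses is at least $\frac34\cdot\frac9{10}>\frac{13}{20}$. Lemma \ref{lem_search} with $G=R$ gives
\begin{align*}
N(\Pi,2)>\frac{R^2Mm\kappa}{400}\ge c\,\frac{T^2}{L^2}\cdot SLA\cdot S\cdot\frac{T^2}{\epsilon^2},
\end{align*}
as claimed.
\end{proof}

\begin{remark}
The obstacle here is different from the NP-hardness in \cite{li}. Given the kernels, the instances above can be solved in polynomial time, by checking which parity systems are satisfiable. Several ingredients of the proof are borrowed. Satisfiable and far-from-satisfiable parity systems that look alike locally come from property testing \cite{bot}, and the graph is a greedy variant of the construction in \cite{erdos}. Trees with waiting states are used in the MDP lower bounds of \cite{domingues}.
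\end{remark}

\begin{remark}
Some condition like $T\ge12L$ is needed. A trajectory tree \cite{kmn} costs at most $A^T$ queries and gives an unbiased value estimate for every policy. By a union bound, $O(ST^3\log A/\epsilon^2)$ trees are accurate simultaneously on $\MD$. They are then accurate on $\MR$, since a policy in $\MR$ is a mixture of policies in $\MD$. So for fixed $A$ and $T$ the sample complexity is at most linear in $S$.
\end{remark}

In the instances above, a history-dependent policy learns the kernel from the first transition and needs no samples. To make such policies hard to learn, we place the difference between the kernels in the arms themselves. The learner must then compare the distances between many pairs of distributions. Estimating one such distance is known to take about $S/\log S$ samples \cite{valiant,jiao}, and we adapt the moment matching method behind those bounds. We use the following consequence of \cite[Lemma 1]{cailow} and Bernstein's theorem on the polynomial approximation of $|\cdot|$, which is also recalled there. For every sufficiently large even $\ell$, there are distributions $\zeta_0,\zeta_1$ on $[-1,1]$ with
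\begin{align}\label{eq_cailow}
\int\vartheta^i\,d\zeta_0=\int\vartheta^i\,d\zeta_1\quad(1\le i\le\ell),\qquad\int|\vartheta|\,d\zeta_1-\int|\vartheta|\,d\zeta_0\ge\frac1{2\ell}.
\end{align}

\begin{theorem}[Lower bound for $\HR$]\label{thm_history}
Let $S\ge S_0$, $A\ge2$, $T\ge12$, $0\le d\le ST$ and $0<\epsilon\le cT/\log S$. Then
\begin{align*}
N(\HR,d)\ge c\Big(T+\frac d{\log S}\Big)\frac{SAT^3}{\epsilon^2}.
\end{align*}
For $d=0$ the same bound holds for $\MD$ and $\MR$.
\end{theorem}

\begin{proof}
It suffices to prove the second term for $d\ge T$ and the first term for $d=0$. Suppose $d\ge T$, and set
\begin{align*}
R=\lfloor T/4\rfloor,\quad m=\lfloor S/4\rfloor,\quad m'=\lceil d/(4T)\rceil,\quad \ell=2\lceil\log_2S\rceil,\quad\eta=960\,\ell\epsilon/T\le1 .
\end{align*}

\emph{The arms.} Let $E$ be any set of size $m$, and write $|\theta|=\frac1m\sum_e|\theta_e|$. Under $\mu_i$, the coordinates $\theta_e/\eta$ are drawn independently from $\zeta_i$, conditioned on $|\theta|/\eta$ lying within $1/(8\ell)$ of its mean. By \eqref{eq_cailow}, the value of $|\theta|$ at a special arm exceeds that at an ordinary arm by at least $\eta/(4\ell)$.

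Take $\kappa=\ell/(12\eta^2)$. Before conditioning, \eqref{eq_moments} bounds the squared distance in each coordinate by $\sum_{i>\ell}(\ell/12)^i/i!\le\sum_{i>\ell}4^{-i}\le4^{-\ell}$. Using Hoeffding's inequality for the conditioning, we get $\tau\le m2^{-\ell}+4\exp(-m/(32\ell^2))\le1/40$ for $S\ge S_0$.

\emph{The instance.} Each of the stages $2,\ldots,R+1$ has $m'$ \emph{choice states}, and $s_1$ moves to a uniformly random one. The $A$ actions at a choice state form a group of arms. An arm has parameter $\theta$ under $P_{(1)}$ and $-\theta$ under $P_{(2)}$, so a query to either kernel is equivalent to one pull. The outcome $\bot$ leads to a uniformly random choice state of the next stage, or to $z_{1/2}$ if there is none. The outcome $(e,b)$ leads to a state $(e,b)$, at which the policy selects $\bet_1$ or $\bet_2$. All bets are reached by stage $R+3\le T-H$, and each stage has at most $m'+2m+5\le S$ states. There are $G=Rm'\ge d/32$ groups, and the kernels differ at no more than $G+2\le d$ states.

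\emph{The values.} Let $\pi\in\HR$. Up to and including the choice of the arm through which the process exits, the law of the history depends neither on the kernel nor on the parameters. Given such a history and an exit through an arm with parameter $\theta$, the probability of a losing bet, averaged over the two kernels, is at least
\begin{align*}
\frac12\sum_{e,b}\frac{\min\{1+b\theta_e,1-b\theta_e\}}{2m}=\frac{1-|\theta|}2 .
\end{align*}
This bound is attained under each kernel by selecting $\bet_1$ exactly when $b=\operatorname{sign}\theta_e$, where $\operatorname{sign}0=1$. The policy that pulls the special arms and bets in this way therefore has the same value $V^*$ under both kernels. Let $\bar q$ be the average, over the choice states, of the conditional probability that $\pi$ pulls the special arm there. By \eqref{eq_weights},
\begin{align}\label{eq_bayes}
V^\pi_r-V^*\ge\frac{V^\pi_1+V_2^\pi}2-V^*\ge\frac H2\cdot\frac14\cdot\frac\eta{4\ell}(1-\bar q)\ge\frac{T\eta}{96\,\ell}(1-\bar q).
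\end{align}
So an $\epsilon$-optimal policy has $\bar q\ge9/10$. The conditional law of its action at each choice state can be computed without queries and used as a guess. As before, Lemma \ref{lem_search} gives $N(\HR,d)>GAmR\kappa/400\ge c\,dSAT^3/(\ell\epsilon^2)$.

The bound for $d=0$ is the familiar one for a single kernel, and it follows in the same way. Take $m'=\lfloor S/4\rfloor$, $m=1$ and $P_{(2)}=P_{(1)}$, and send the outcomes $b=1$ and $b=-1$ directly to $z_0$ and $z_1$. Give the special arms the parameter $\eta=240\,\epsilon/T$ and the others the parameter $0$. With $\kappa=1/(500\eta^2)$, \eqref{eq_moments} gives $\tau\le1/40$. The optimum is attained in $\MD$, and any policy exceeds it by at least $T\eta(1-\bar q)/24$. Hence more than $R^2m'A\kappa/400\ge cSAT^4/\epsilon^2$ queries are needed.
\end{proof}

\begin{remark}\label{rem_latent}
In a latent MDP with context in hindsight, a random kernel is drawn for each of $K$ episodes, and its index is revealed after the episode. For two kernels and total reward at most one, Zhou, Wang and Du \cite{zhou} prove the regret bounds $\widetilde O(\sqrt{\Gamma SAK}+S^2A)$ and $\Omega(\sqrt{SAK})$, where $\Gamma\le S$ bounds the support of a row. Our construction shows that the factor $\sqrt\Gamma$ is necessary, up to logarithms, when $\Gamma$ is of order $S$.

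Indeed, take $T=12$ and $d=12S$, make the two kernels equally likely, and choose $\eta$ so that $GAmR\kappa/400=12K$. Then $\eta^2$ is of order $S^2A\ell/K$, and $\eta\le1$ once $K\ge CS^2A\log S$. The $K$ episodes can be simulated with $12K$ queries. By Lemma \ref{lem_search}, the policy of a uniformly random episode has $\EE\bar q\le13/20$. By the last two inequalities in \eqref{eq_bayes}, the expected regret against $\HR$ is at least $cK\eta/\ell=\Omega(\sqrt{S^2AK/\log S})$, on instances with at most $12S$ states in total.
\end{remark}

\paragraph{Matching Upper Bounds.}
We now show that both lower bounds are nearly attained by planning with empirical rows.

\begin{theorem}[Upper bounds]\label{thm_upper}
Let $0<\epsilon\le T$ and $\iota=\log(2SAT^2/\epsilon)$.
\begin{enumerate}
\item[(a)] $N(\Pi,d)\le C\,(S+\log(AT))\,SAT^4/\epsilon^2$ for every $d$ and every $\Pi\in\{\MD,\MR,\HR\}$.
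\item[(b)] $N(\Pi,1)\le C\iota\,SAT^4/\epsilon^2$ for $\Pi\in\{\MD,\MR\}$.
\item[(c)] $N(\HR,d)\le C\iota\,(T+d)\,SAT^3/\epsilon^2$ for every $d$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first controls all policies at once and pays a factor $S$ for doing so.

\begin{lemma}\label{lem_uniform}
Let $\alpha>0$. Replace each row in a given set of rows of $P_{(1)},P_{(2)}$ by the empirical distribution of $n\ge T^3(S+\log(16SAT))/\alpha^2$ samples. With probability at least $7/8$, this changes $V_k^\pi$ by at most $\alpha$ for both $k$ and all $\pi\in\HR$.
\end{lemma}

\begin{proof}
The empirical version $\hat\mu$ of a distribution $\mu$ on at most $S$ points satisfies $\EE\exp(\frac n2\mathrm{KL}(\hat\mu\|\mu))\le2^{S-1}$ \cite{agrawal}. Apply Markov's inequality and a union bound over at most $2SAT$ rows. With probability at least $7/8$, every replaced row has divergence at most $2\alpha^2/T^3$. By the chain rule, the two trajectory laws of any policy then have divergence at most $2\alpha^2/T^2$. By Pinsker's inequality they are within distance $\alpha/T$, and the total cost lies in $[0,T]$.
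\end{proof}

The second lemma avoids the factor $S$ for policies computed by backward induction. It is a version of the total variance argument of \cite{azar,lwcc}. Allow the policy a memory $\omega_t$ in a finite set $\Omega$, where $\omega_1$ is fixed and $\omega_{t+1}$ is a fixed function of $(t,\omega_t,S_t,A_t,S_{t+1})$. Call a sample-dependent policy $\{\pi_t(\cdot|s,\omega)\}$ \emph{backward} if each $\pi_t$ depends only on the samples from rows of stages $t$ and later.

\begin{lemma}\label{lem_backward}
Let $0<\alpha\le T$ and $0<\delta<1$. Obtain $\widehat P$ from $P$ by replacing each row in a given set by the empirical distribution of $n\ge36T^3\beta/\alpha^2$ samples, where $\beta=\log(3SAT|\Omega|/\delta)$. If $\pi$ is backward, then $|V^\pi_{\widehat P}-V^\pi_P|\le\alpha$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $W_t(s,\omega)$ and $F_t(s,\omega,a)$ be the value and action-value functions of $\pi$ under $P$. Both lie in $[0,T]$. For fixed $(t,s,\omega,a)$ with $t<T$, regard $W_{t+1}$ as a function of the next state. Since $\pi$ is backward, this function is independent of the samples of stage $t$. Let $Y_t$ and $\sigma_t^2$ be its mean and variance under the row of $\widehat P$, and let $\xi_t=Y_t-(F_t-c_t)$ be the estimation error. Put $Y_T=\sigma_T=\xi_T=0$. The empirical Bernstein inequality \cite[Theorem 1]{ams} states that
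\begin{align}\label{eq_bernstein}
|\xi_t|\le\sigma_t\sqrt{2\beta/n}+3T\beta/n
\end{align}
with probability at least $1-3e^{-\beta}$. So with probability at least $1-\delta$, \eqref{eq_bernstein} holds for all $(t,s,\omega,a)$.

Fix such samples. Let $\widehat\EE$ denote expectation over a trajectory of $(\pi,\widehat P)$, and put $X=\sum_t\widehat\EE|\xi_t|$. With $W_{T+1}=0$ we have $\widehat\EE W_{t+1}=\widehat\EE[W_t-c_t+\xi_t]$, and summing over $t$ gives $|V^\pi_{\widehat P}-V^\pi_P|\le X$. Since $\widehat\EE W_t^2\le\widehat\EE F_t^2$ by Jensen's inequality,
\begin{align*}
\sum_t\widehat\EE\sigma_t^2=\sum_t\widehat\EE[W_{t+1}^2-Y_t^2]\le\sum_t\widehat\EE[F_t^2-Y_t^2]\le2T\sum_t\widehat\EE|c_t-\xi_t|\le2T(T+X).
\end{align*}
Let $\chi=T^2\beta/n\le\alpha^2/(36T)$. By \eqref{eq_bernstein} and the Cauchy--Schwarz inequality,
\begin{align*}
X\le2\sqrt{\chi(T+X)}+3\chi\le2\sqrt{\chi T}+X/2+5\chi .
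\end{align*}
Hence $X\le4\sqrt{\chi T}+10\chi\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
For (a), apply Lemma \ref{lem_uniform} to all rows with $\alpha=\epsilon/2$, and solve \eqref{eq_static} for the empirical kernels.

For (b) and (c), let $\alpha=\epsilon/9$ and $h=\alpha/T^2$. First estimate the at most $2dA$ rows at $\cD$ as in Lemma \ref{lem_uniform}, using $C\iota\,dSAT^3/\epsilon^2$ queries. Mix each estimate with the uniform distribution, giving the latter weight $h$. The mixing changes any value by at most $T^2h=\alpha$. So with probability at least $7/8$, substituting these rows for the true ones changes all values by at most $2\alpha$. It remains to find a $5\alpha$-optimal policy for the substituted kernels, with probability at least $7/8$.

We condition on the samples drawn so far, and keep the notation $P_{(k)}$ for the substituted kernels, whose rows at $\cD$ are known. Draw $C\iota T^3/\epsilon^2$ samples from each common row outside $\cD$, and use them for both empirical kernels $\widehat P_{(1)},\widehat P_{(2)}$. Hats will denote quantities computed from these kernels. Ties are broken by a fixed rule.

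In (b), at most one state belongs to $\cD$, and the probability of reaching it does not depend on the kernel. So $V_r^\pi$ is given by the usual backward recursion, with a maximum over the two kernels at that state. This recursion is monotone, and minimizing it stage by stage gives an optimal policy in $\Pi$. In particular, the empirical problem has a backward optimal policy $\hat\pi$. A true optimal policy $\pi^*$ is trivially backward. Applying Lemma \ref{lem_backward} with $\delta=1/32$ to both policies and both kernels gives
\begin{align}\label{eq_chain}
V_r^{\hat\pi}\le\widehat V_r^{\hat\pi}+\alpha\le\widehat V_r^{\pi^*}+\alpha\le V_r^{\pi^*}+2\alpha .
\end{align}

In (c), the memory will be a rounded log-likelihood ratio. Let $\omega_1=0$. At each transition $(s,a,s')$ with $s\in\cD$, add to the memory the number $\log\big(P_{(1)}(s'|s,a)/P_{(2)}(s'|s,a)\big)$, rounded down to a multiple of $h$. These logarithms are at most $\log(S/h)$ in absolute value, so $\log|\Omega|\le C\iota$. The exact likelihood ratio $Z_t$ of the history satisfies $(1-Th)Z_t\le e^{\omega_t}\le Z_t$. For $\lambda\in[0,1]$ define
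\begin{align*}
I_\lambda(\pi)=\lambda V^\pi_1+(1-\lambda)V^\pi_2,\qquad J_\lambda(\pi)=\EE^{\pi,P_{(2)}}\Big[\sum_t(\lambda e^{\omega_t}+1-\lambda)\,c_t(S_t,A_t)\Big].
\end{align*}
Since $V_1^\pi=\EE^{\pi,P_{(2)}}[\sum_tZ_tc_t]$, we have $I_\lambda-\alpha\le J_\lambda\le I_\lambda$ on $\HR$. The same holds for $\widehat I_\lambda$ and $\widehat J_\lambda$, because the empirical kernels also agree outside $\cD$.

Now $J_\lambda$ is the objective of an ordinary MDP with state $(S_t,\omega_t)$. So $J_\lambda$ and $\widehat J_\lambda$ have backward minimizers $\pi_\lambda$ and $\hat\pi_\lambda$ over $\HR$. Let $\lambda$ range over the multiples of $1/\lceil T/\alpha\rceil$. By Lemma \ref{lem_backward} and a union bound, with probability at least $7/8$ all these policies have empirical and true values within $\alpha$, under both kernels. Let $V^*$ be the optimal value of \eqref{eq_static} over $\HR$, and note that $\min J_\lambda\le\min I_\lambda\le V^*$. For each $\lambda$ in the grid,
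\begin{align*}
\widehat I_\lambda(\hat\pi_\lambda)\le\widehat J_\lambda(\hat\pi_\lambda)+\alpha\le\widehat J_\lambda(\pi_\lambda)+\alpha\le\widehat I_\lambda(\pi_\lambda)+\alpha\le I_\lambda(\pi_\lambda)+2\alpha\le V^*+3\alpha .
\end{align*}
Thus for every $\lambda\in[0,1]$, one of the computed policies has $\widehat I_\lambda\le V^*+4\alpha$. By the minimax theorem for matrix games, some mixture of the computed policies has empirical value at most $V^*+4\alpha$ under both kernels. The learner returns the mixture with the smallest empirical robust value, whose true values are then at most $V^*+5\alpha$. By Kuhn's theorem, this mixture is equivalent under all kernels to a single policy in $\HR$.
\end{proof}

Passing from the worst case to a grid of priors, as in part (c), is also used for planning with known kernels in \cite{bordais}.

\paragraph{Dynamic Formulation.}
In the dynamic formulation of \cite{lishapiro}, nature chooses between the two kernels anew at each state. There $O(\iota SAT^4/\epsilon^2)$ queries suffice for every $d$. To see this, sample all rows of both kernels and regard the pair $(a,k)$ as an action. Let $\hat\pi$ be the empirical optimal policy given by the dynamic programming equations. The pair formed by $\hat\pi$ and nature's true best response to it is backward. So is the pair formed by $\pi^*$ and nature's empirical best response to it. Applying Lemma \ref{lem_backward} to these two pairs gives \eqref{eq_chain}. Thus, for Markovian policies, requiring nature to commit to one kernel raises the worst-case sample complexity by a factor of about $S$.

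\section{Concluding Remarks}

Backward induction is what lets a learner solve an MDP without estimating its rows. Theorem \ref{thm_markov} shows that no other method recovers this saving for Markovian policies once two states are coupled. History-dependent policies recover it when few states are coupled, because they can carry the likelihood ratio of the two kernels as part of the state.

Some questions remain. Our Markovian bounds differ by the factor $\lceil\log_AS\rceil$ when $A$ is small, and our history-dependent bounds also differ by logarithmic factors. Parts (b) and (c) of Theorem \ref{thm_upper} assume that the set $\cD$ is given, and we have not determined the cost of locating it from samples.

\end{document}
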